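# Exact Detection Boundaries for Two-Sample Testing of High-Dimensional Strongly Mixing Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the smallest mean difference that can be detected between two $p$-dimensional, jointly weakly stationary time series of length $n$. The coordinates of their difference have $m>2$ bounded moments and nondegenerate long-run variances $\sigma_j^2$. The $\alpha$-mixing coefficient at lag $\kappa$ is $O(\kappa^{-\tau})$ with $\tau>m/(m-2)$, and $p$ is any fixed power of $n$. With no restriction on the dependence between coordinates, the minimax threshold for $n\max_j(\mu_{X,j}-\mu_{Y,j})^2/\sigma_j^2$ is asymptotically
$$\max_{k=0,1,2,\ldots}2^{k+1}\log(p/n^{k\tau}).$$
This is the Gaussian value $2\log p$ up to $p=n^{2\tau}$. After that, each further factor $n^\tau$ in the dimension doubles it. When the coordinates of the difference are independent, we also find the boundary for sparse and for dense alternatives. It agrees with the Ingster–Donoho–Jin boundary if and only if $p\le n^{2\tau+o(1)}$. Given $\tau$, one combined test attains it without knowing the sparsity or the variances.

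**Keywords:** two-sample testing; high-dimensional time series; $\alpha$-mixing; detection boundary; minimax testing

## 1. Introduction

Let $\{\mathbf X_t\}_{t=1}^n$ and $\{\mathbf Y_t\}_{t=1}^n$ be $p$-dimensional samples with means $\boldsymbol\mu_X$ and $\boldsymbol\mu_Y$, and put $\boldsymbol\delta=\boldsymbol\mu_X-\boldsymbol\mu_Y$. We study the problem
$$H_0:\boldsymbol\delta=\mathbf 0\quad\text{versus}\quad H_1:\boldsymbol\delta\ne\mathbf 0. \tag{1}$$

For independent observations, $\ell_2$-type statistics [1] suit dense differences and $\ell_\infty$-type statistics [2] suit sparse ones. With Gaussian white noise, the limit of all tests is known exactly. Suppose that $p^{1-\beta}$ standardized coordinates of $\boldsymbol\delta$ have size $(2r\log p/n)^{1/2}$. Ingster [3] and Donoho and Jin [4] showed that detection is possible above, and impossible below, the curve
$$r_{\rm IDJ}(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases} \tag{2}$$
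Correlated coordinates and non-Gaussian noise are treated in [5,6].

For time series, most work transfers Gaussian critical values to dependent data. Gaussian approximations for maxima are available under absolute regularity [7], under physical dependence [8,9], and under $\alpha$-mixing at stretched exponential rates [10]. Maximum and sum statistics are combined for factor models in [11]. The $\alpha$-mixing condition is attractive in high dimensions. For example, it holds uniformly in $p$ for $p$ independent copies of a Gaussian autoregression, whereas absolute regularity does not [12].

Our starting point is the work of Yang [13], who allows finite moments, polynomial $\alpha$-mixing and dependence between the two samples. Under these conditions and a cumulant condition, the blockwise bootstrap test of [13] is valid for $p\log p=o(n^{1/8})$. It detects differences with $|\boldsymbol\delta|_\infty\gg(\log p/n)^{1/2}$. That paper leaves open how to combine its test with an $\ell_2$-type test. It also suggests a more basic question: what can any test detect under such assumptions, particularly when $p\gg n$?

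We answer this question to first order for every polynomial dimension. Let the mixing coefficients be $O(\kappa^{-\tau})$, and suppose that
$$\frac{\tau\log n}{\log p}\longrightarrow\gamma\in(0,\infty). \tag{3}$$
Put $\bar\gamma=\min(\gamma,1/2)$ and, with $k$ ranging over integers,
$$\Psi(e)=\max_{k\ge0}2^k(e-k\gamma),\qquad \bar\Psi(e)=\max_{k\ge1}2^k(e-k\bar\gamma). \tag{4}$$
For weakly stationary series satisfying the moment, mixing and variance conditions of Assumption 1, we prove the following.

- If the coordinates may be arbitrarily dependent, the minimax boundary is $r=\Psi(\beta)$ for $0<\beta\le1$. The case $\beta=1$ is the $\ell_\infty$ problem of [13].
- If the coordinates of $\mathbf X_t-\mathbf Y_t$ are independent, the boundary for exactly sparse differences with $\bar\gamma<\beta<1$ is
$$r^*(\beta)=\min_{0\le y\le\sqrt{1-\beta}}\Big\{\sqrt{\bar\Psi(\beta+y^2)}-y\Big\}^2. \tag{5}$$
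For $\beta\le\bar\gamma$, the threshold for $n|\boldsymbol\delta|_2^2$ is $p^{1-\bar\gamma+o(1)}$. One test attains both.

Thus polynomial mixing and heavy tails cost nothing to first order up to $p=n^{2\tau}$. In higher dimensions, no test attains the Gaussian boundary (2) over this class. To our knowledge, the boundaries (4) and (5) are new. The closest precedent concerns only dense signals: in a Gaussian change point model, unknown serial correlation adds a term linear in $p$ to the separation rate [14].

The upper bounds rest on a counting inequality for coordinates that are large in several separated blocks. Its proof combines the Hilbert space covariance inequality of Dehling and Philipp [15] with repeated halving, a device familiar from the theory of $\rho$-mixing [16]. The lower bounds use a mixture of Gaussian scales and the Csáki–Fischer theorem on maximal correlation; see [17].

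Section 2 defines the tests. Section 3 states the results, Section 4 describes the boundaries, and Section 5 discusses their scope. All proofs are in Appendices A–D.

*Notation:* We write $[p]=\{1,\ldots,p\}$, $|\cdot|_q$ for the $\ell_q$-norm, $|\mathcal B|$ for cardinality, and $\Phi$ for the standard normal distribution function. The constants $c,C>0$ depend neither on $n$ nor on the particular law in the class considered. Terms $o(1)$ are uniform over that class, and "w.h.p." means with probability $1-o(1)$.

## 2. Methodology

### 2.1. Replicated Exceedances

Let $\mathbf Z_t=\mathbf X_t-\mathbf Y_t$. Fix an integer $J\ge1$, and put
$$M=2^J,\qquad g=\lfloor n/\log n\rfloor,\qquad L=\lfloor(n-g)/M\rfloor-g.$$
For $b\in[M]$, let $\mathcal I_b=\{(b-1)(L+g)+1,\ldots,(b-1)(L+g)+L\}$. Define
$$\mathbf U_b=L^{-1/2}\sum_{t\in\mathcal I_b}\mathbf Z_t,\qquad \mathbf V=g^{-1/2}\sum_{t=n-g+1}^n\mathbf Z_t.$$
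These $M+1$ blocks are separated by gaps of length at least $g$, and $ML/n\to1$.

We next estimate $\sigma_j^2=\operatorname{var}(n^{-1/2}\sum_{t=1}^nZ_{t,j})$. Let $D=\lfloor L^{1/2}\rfloor$, and take $2D$ adjacent sub-blocks of length $\lfloor L/(2D)\rfloor$ in $\mathcal I_b$. Let $S_{b,i,j}$ be the sum of $Z_{t,j}$ over the $i$-th sub-block, divided by the square root of its length. Put
$$\hat\sigma_{b,j}^2=\frac1{2D}\sum_{i=1}^D(S_{b,2i,j}-S_{b,2i-1,j})^2,$$
and let $\hat\sigma_j$ be the $(M/2)$-th smallest of $\hat\sigma_{1,j},\ldots,\hat\sigma_{M,j}$.

A coordinate is flagged if it is large, with the same sign, in every block. For $x>0$, let $z_x=(2x\log p/M)^{1/2}$ and
$$w_j(x)=1\Big(\min_bU_{b,j}>\hat\sigma_jz_x\Big)-1\Big(\max_bU_{b,j}<-\hat\sigma_jz_x\Big),\qquad N(x)=\sum_{j=1}^p|w_j(x)|.$$
Write $\mathbf w(x)=(w_j(x))_{j\in[p]}$, and define separately $\mathbf w(0)=M^{-1/2}\sum_b\mathbf U_b$.

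### 2.2. The Tests

Let $\mathcal X=\{i/\lceil\log p\rceil:1\le i\le J\lceil\log p\rceil\}$ and $\omega=\exp\{(\log p)^{1/2}\}$. The *counting test* $\phi_1$ rejects if
$$N(x)>\omega\,p\max_{k\ge0}n^{-k\tau}p^{-x/2^k}\quad\text{for some }x\in\mathcal X. \tag{6}$$
When the right-hand side is below one, a single flag leads to rejection, as in an $\ell_\infty$-type test.

The *projection test* $\phi_2$ rejects if
$$\langle\mathbf w(x),\mathbf V\rangle>\omega\,(1+p^{1/2}n^{-\tau})\,|\mathbf w(x)|_2\quad\text{for some }x\in\mathcal X\cup\{0\}. \tag{7}$$
At $x=0$ this is an $\ell_2$-type test. Choosing a direction on one part of a sample and testing it on another is a standard idea; see [18] for time series.

The *combined test* is $\phi=\max(\phi_1,\phi_2)$.

## 3. Theoretical Results

For two $\sigma$-fields, let $\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,B\in\mathcal G}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$. The mixing coefficients of the pair of series are
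$$\alpha(\kappa)=\sup_t\alpha\big(\sigma\{(\mathbf X_i,\mathbf Y_i):i\le t\},\ \sigma\{(\mathbf X_i,\mathbf Y_i):i\ge t+\kappa\}\big).$$

### 3.1. A Counting Inequality for α-Mixing Sets

**Theorem 1.** *Let $M=2^J$, and let $\mathcal B_1,\ldots,\mathcal B_M$ be random subsets of $[p]$. Suppose that $\mathbb P(j\in\mathcal B_b)\le\pi$ for all $j$ and $b$, where $0<\pi\le1$, and that*
$$\alpha\{\sigma(\mathcal B_1,\ldots,\mathcal B_b),\sigma(\mathcal B_{b+1},\ldots,\mathcal B_M)\}\le a\quad\text{for all }b<M.$$
*Then, for every $A\ge1$, with probability at least $1-2M/A$,*
$$|\mathcal B_1\cap\cdots\cap\mathcal B_M|\le C_JA^{J+1}\,p\max_{0\le k\le J}a^k\pi^{M/2^k},$$
*where $C_J$ depends only on $J$.*

**Remark 1.** The term $k=0$ is the bound for independent sets. Applying the mixing condition to one coordinate at a time gives only $p(\pi^M+Ma)$, which cannot show that the intersection is empty once $pa\ge1$. The higher powers of $a$ come from mixing of the whole vector.

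### 3.2. Detection Boundaries

Fix constants $m>2$, $\tau>m/(m-2)$, $C_1>\mathbb E|\mathcal N(0,1)|^m$, $C_2>0$ and $C_3\in(0,1]$.

**Assumption 1.** The sequence $\{(\mathbf X_t,\mathbf Y_t)\}_{t\in\mathbb Z}$ is weakly stationary, and

(i) $\mathbb E|Z_{t,j}-\delta_j|^m\le C_1$ for all $t$ and $j$;

(ii) $\alpha(\kappa)\le C_2\kappa^{-\tau}$ for all $\kappa\ge1$;

(iii) $\sigma_j^2\ge C_3$ for all $j$.

**Assumption 2.** The $p$ processes $\{Z_{t,j}\}_{t\in\mathbb Z}$, $j\in[p]$, are mutually independent.

**Remark 2.** Assumption 1 is a weaker form of Assumption 1 in [13], which requires $m>4$, $\tau>3m/(m-4)$ and an eigenvalue bound. The inequality $\tau>m/(m-2)$ is the usual condition for the scalar central limit theorem. The restrictions on $C_1$ and $C_3$ leave room for standard Gaussian noise and are used only in the lower bounds.

Let $\mathcal P$ be the class of laws satisfying Assumption 1, and let $\mathcal P^{\rm ind}$ be the subclass satisfying Assumption 2. We consider two sets of alternatives:

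- $\Theta(s,\theta)$: at least $s$ indices satisfy $\sqrt n|\delta_j|\ge\theta\sigma_j$;
- $\Theta_0(s,\theta)$: in addition, $\delta_j=0$ at every index that fails this inequality.

The risk of a possibly randomized test $\varphi$ over a class $\mathcal Q$ is
$$R(\varphi;\mathcal Q,\Theta)=\sup_{\mathbb P\in\mathcal Q:\ \boldsymbol\delta=\mathbf 0}\mathbb E\varphi+\sup_{\mathbb P\in\mathcal Q\cap\Theta}\mathbb E(1-\varphi).$$
A test that ignores the data has risk one. In the following statements, (3) holds and $J$ is any fixed integer above some $J_0(m,\tau,\gamma)$.

**Proposition 1.** *Under $H_0$, $\mathbb E\phi_1\to0$ uniformly over $\mathcal P$, and $\mathbb E\phi\to0$ uniformly over $\mathcal P^{\rm ind}$.*

**Theorem 2.** *Let $0<\beta\le1$, $r>0$, $s=\lceil p^{1-\beta}\rceil$ and $\theta=(2r\log p)^{1/2}$.*

*(i) If $r>\Psi(\beta)$, then $R\{\phi_1;\mathcal P,\Theta(s,\theta)\}\to0$.*

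*(ii) If $r<\Psi(\beta)$, then $\inf_\varphi R\{\varphi;\mathcal P,\Theta(s,\theta)\}\to1$. For $\beta=1$, this also holds over $\mathcal P^{\rm ind}$.*

**Theorem 3.** *Let $s=\lceil p^{1-\beta}\rceil$, and consider two cases:*

- *sparse case: $\bar\gamma<\beta<1$ and $\theta=(2r\log p)^{1/2}$ with $r>0$;*
- *dense case: $0<\beta\le\bar\gamma$ and $\theta^2=p^{-\varsigma}$ with $\varsigma\in\mathbb R$.*

*(i) If $r>r^*(\beta)$ in the sparse case, or $\varsigma<\bar\gamma-\beta$ in the dense case, then $R\{\phi;\mathcal P^{\rm ind},\Theta_0(s,\theta)\}\to0$.*

*(ii) If $r<r^*(\beta)$ in the sparse case, or $\varsigma>\bar\gamma-\beta$ in the dense case, then $\inf_\varphi R\{\varphi;\mathcal P^{\rm ind},\Theta_0(s,\theta)\}\to1$.*

**Remark 3.** The new boundaries are specific to $\alpha$-mixing. If Assumption 1(ii) is imposed on the coefficients of absolute regularity, Berbee's lemma [19] replaces the $M+1$ blocks by independent ones w.h.p. Appendices B and C then apply with the mixing coefficient between blocks, and $n^{-\tau}$ in (6) and (7), replaced by zero. The Gaussian boundaries follow in every polynomial dimension. The scalar coupling for $\alpha$-mixing [20] cannot play this role. Applied coordinate by coordinate, it makes the blocks of each coordinate independent, but in general not the vector blocks.

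## 4. The Shape of the Boundaries

If $p=n^{d\tau}$ for an integer $d\ge1$, then $\Psi(1)=2^{d-1}/d$. The threshold for $n\max_j\delta_j^2/\sigma_j^2$ is therefore $2^d\tau\log n$, compared with $2d\tau\log n$ for Gaussian white noise.

**Table 1.** Ratio of the squared $\ell_\infty$ threshold to its Gaussian value.

| $p$ | $\le n^{2\tau}$ | $n^{3\tau}$ | $n^{4\tau}$ | $n^{5\tau}$ | $n^{10\tau}$ |
|---|---|---|---|---|---|
| $\Psi(1)$ | $1$ | $4/3$ | $2$ | $3.2$ | $51.2$ |

For $\gamma\ge1/3$, we have $\bar\Psi(e)=2(e-\bar\gamma)$ on $[0,1]$, and (5) becomes
$$r^*(\beta)=\begin{cases}\beta-\bar\gamma,&\bar\gamma<\beta\le(1+\bar\gamma)/2,\\ \{\sqrt{2(1-\bar\gamma)}-\sqrt{1-\beta}\}^2,&(1+\bar\gamma)/2<\beta<1.\end{cases}$$
This equals (2) when $\gamma\ge1/2$. For every $\gamma<1/2$, we have $\bar\Psi(e)>2e-1$, so $r^*$ lies strictly above (2).

More pieces appear as $\gamma$ decreases. For $k\ge2$, minimizing the $k$-th term in (5) gives $y^2=(\beta-k\gamma)/(2^k-1)$ and
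$$r^*(\beta)=(2^k-1)(\beta-k\gamma).$$
This formula holds whenever $y^2\le1-\beta$ and $\gamma\le(\beta-k\gamma)/(1-2^{-k})\le2\gamma$. The boundary thus acquires straight segments of slopes $1,3,7,15,\ldots$.

The least favorable laws explain the powers of two. Informally, with probability $n^{-k\tau}$ a coordinate has block sums of variance $2^k$. This state lasts through the sample, but the more frequent state of variance $2^{k-1}$ masks it on either side of any cut. The masking works because two is the critical variance ratio for finiteness of the $\chi^2$-divergence between centered Gaussian laws.

## 5. Discussion

Theorem 2 gives the exact constant for the $\ell_\infty$ problem of [13] in every polynomial dimension. Theorem 3 gives a first-order optimal combination of maximum-type and sum-type evidence when the coordinates are independent.

The tests are designed to locate the boundary. Their size tends to zero, and we make no claim about their performance in small samples. They use $\tau$, on which the null class and the boundary depend.

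As in [13], stationarity is meant in the weak sense. Our least favorable processes for $\gamma<1/2$ are not strictly stationary, so we have not proved those lower bounds over the strictly stationary subclass. Boundaries under intermediate forms of dependence between coordinates also remain open.

## Appendix A. Proof of Theorem 1

The following is a form of the covariance inequality in [15].

**Lemma A1.** *Let $\boldsymbol\xi$ and $\boldsymbol\xi'$ be random vectors with $|\boldsymbol\xi|_2\le B$, $|\boldsymbol\xi'|_2\le B'$ and $\alpha\{\sigma(\boldsymbol\xi),\sigma(\boldsymbol\xi')\}\le a$. Then*
$$|\mathbb E\langle\boldsymbol\xi,\boldsymbol\xi'\rangle-\langle\mathbb E\boldsymbol\xi,\mathbb E\boldsymbol\xi'\rangle|\le8aBB'.$$

**Proof.** By approximation, suppose that the vectors are constant on finite partitions $\{E_i\}$ and $\{E_l'\}$. Put $c_{il}=\mathbb P(E_i\cap E_l')-\mathbb P(E_i)\mathbb P(E_l')$. For any signs $s_i,s_l'$, we have $|\sum_{i,l}c_{il}s_is_l'|\le4a$. Grothendieck's inequality allows us to replace $s_is_l'$ by inner products of vectors in the unit ball, at the cost of a factor smaller than two. □

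**Proof of Theorem 1.** Arrange the sets in a binary tree, so that a node at level $i$ is the intersection of $2^i$ consecutive sets. Repeated use of the mixing condition shows that a given $j$ belongs to such a node with probability at most $\pi^{2^i}+2^ia$. Define
$$N_0=Ap\pi,\qquad N_{i+1}=AN_i\{\pi^{2^i}+(2^i+8)a\}.$$
Call a node at level $i$ *large* if it has more than $N_i$ elements. By Markov's inequality, a leaf is large with probability at most $1/A$.

Consider two sibling nodes at level $i$. Let $\boldsymbol\xi$ and $\boldsymbol\xi'$ be their indicator vectors, each replaced by zero if its own node is large. Lemma A1 gives
$$\mathbb E\langle\boldsymbol\xi,\boldsymbol\xi'\rangle\le|\mathbb E\boldsymbol\xi|_\infty|\mathbb E\boldsymbol\xi'|_1+8aN_i\le N_{i+1}/A.$$
Hence, with probability at most $1/A$, the parent is large while neither child is. If the root is large, some large node has no large child. The root is therefore large with probability at most $2M/A$.

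Since $\pi^{2^i}$ is nonincreasing in $i$, there is $k\in\{0,\ldots,J\}$ such that
$$\pi\prod_{i=0}^{J-1}\max(\pi^{2^i},a)=a^k\pi^{2^{J-k}}.$$
This gives the stated bound on $N_J$. □

## Appendix B. Proof of Proposition 1

In Appendices B and C, let $a=C_2g^{-\tau}$, so that $a\le Cn^{-\tau}(\log n)^\tau=p^{-\gamma+o(1)}$. A circle denotes centering, as in $\mathring{\mathbf V}=\mathbf V-\mathbb E\mathbf V$.

### Appendix B.1. Auxiliary Lemmas

**Lemma A2.** *There are $q\in(2,3]$ and $c>0$, depending only on $(m,\tau)$, with the following property. Under Assumption 1, if $S=l^{-1/2}\sum_t\mathring Z_{t,j}$ is a sum over an interval of length $l\le n$, then*
$$\mathbb E|S|^q\le C,\qquad|\mathbb ES^2-\sigma_j^2|+\sup_z|\mathbb P(S\le\sigma_jz)-\Phi(z)|\le Cl^{-c}.$$

**Proof.** Davydov's inequality bounds the autocovariance at lag $\kappa$ by $C\kappa^{-\tau(m-2)/m}$, and this exponent exceeds one. Thus $\mathbb ES^2$ is within $Cl^{-c}$ of the sum of all autocovariances. Using this for lengths $l$ and $n$ gives the variance bound.

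Choose $q\in(2,3]$ with $(q-1)/\tau+q/m<1$. The Rosenthal inequality in Theorem 6.3 of [21], under Assumption 1(i)–(ii), reads
$$\mathbb E|l^{1/2}S|^q\le Cl^{q/2}+Cl\int_0^1u^{-(q-1)/\tau-q/m}\,du.$$
This proves the moment bound.

Now divide the interval alternately into long blocks of length $\lfloor l^{3/4}\rfloor$ and short blocks of length $\lfloor l^{1/2}\rfloor$. The short blocks and the final remainder contribute $O(l^{-1/8})$ to $S$ in $L^2$. By the scalar coupling in Theorem 2 of [20], the normalized long-block sums can be replaced by independent variables with the same marginal laws, each with $L^1$ error at most $C\alpha(\lfloor l^{1/2}\rfloor)^{1/2}$. There are of order $l^{1/4}$ long blocks and $\tau>1$, so this changes $S$ by $O(l^{-1/8})$ in $L^1$. The Berry–Esseen theorem with $q$ moments, Markov's inequality and $\sigma_j^2\ge C_3$ complete the proof. □

We take $J_0$ large enough that, for each $J\ge J_0$, we have $J>\Psi(1)+1$ and eventually $CL^{-c}\le p^{-2J/M}$. The next lemma imposes one further lower bound on $J_0$.

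**Lemma A3.** *Under Assumption 1, the event $\mathcal E=\{\max_j|\hat\sigma_j/\sigma_j-1|\le1/\log p\}$ holds w.h.p.*

**Proof.** The differences $S_{b,2i,j}-S_{b,2i-1,j}$ are centered. By Lemma A2 and the parallelogram identity, their squares have mean $2\sigma_j^2+O(n^{-c})$ and bounded moments of order $q/2$. Truncating these squares at $D^{1/4}$ changes their average by $O(D^{-(q-2)/8})$ in $L^1$. The truncated average has variance $O(D^{-1/2})$, since $\sum_\kappa\alpha(\kappa)\le C$. Hence, for some $c_1=c_1(m,\tau)\in(0,1]$ and large $n$,
$$\mathbb P(|\hat\sigma_{b,j}/\sigma_j-1|>1/\log p)\le n^{-c_1}.$$

If $\mathcal E$ fails, some coordinate has such an error in $M/2$ blocks. Apply Theorem 1 with $A=\log p$ to each choice of $M/2$ blocks. Since $a\le n^{-1}$ for large $n$ and $2^{J-1-k}\ge J-k$, the number of such coordinates is w.h.p. at most $C(\log p)^Jpn^{-c_1J}$. For large $J$, this tends to zero. □

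**Lemma A4.** *Let Assumptions 1 and 2 hold, and put $\mathcal F=\sigma(\mathbf Z_t:t\le n-2g)$. The event $\mathcal E'=\{|\mathring{\mathbf V}|_\infty\le\sqrt p\}$ holds w.h.p. Moreover, every $\mathcal F$-measurable $\mathbf u$ with $|\mathbf u|_2\le1$ satisfies*
$$\mathbb E\{|\langle\mathbf u,\mathring{\mathbf V}\rangle|1(\mathcal E')\}\le C(1+a\sqrt p\log^2p).$$

**Proof.** Lemma A2 gives $\mathbb P(\mathcal E')\ge1-Cp^{1-q/2}$. Let $\xi_j$ be $\mathring V_j$ clipped to $[-\sqrt p,\sqrt p]$. Then $\mathbb E\xi_j^2\le C$ and $|\mathbb E\xi_j|\le Cp^{-1/2}$. Put
$$d_j=\int_{-\sqrt p}^{\sqrt p}|\mathbb P(\xi_j>z\mid\mathcal F)-\mathbb P(\xi_j>z)|\,dz.$$
By Assumption 2, the $\xi_j$ are conditionally independent given $\mathcal F$. Conditional quantile coupling gives independent variables $\tilde\xi_j$, independent of $\mathcal F$, with the laws of the $\xi_j$ and with $\mathbb E(|\xi_j-\tilde\xi_j|\mid\mathcal F)=d_j$. Therefore
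$$\mathbb E|\langle\mathbf u,\boldsymbol\xi\rangle|\le\mathbb E|\langle\mathbf u,\tilde{\boldsymbol\xi}\rangle|+\mathbb E|\mathbf d|_2\le C+\mathbb E|\mathbf d|_2.$$

Fix $0<z\le\sqrt p$ and let $\mathbf T=(1(\xi_j>z))_{j\in[p]}$. The variable $|\mathbf T|_2^2$ is a sum of independent Bernoulli variables. Its mean is at most $\nu_z=Cp/(1+z^2)$, where we may assume $\nu_z\ge1$. By Chernoff's inequality, it exceeds $\nu_z\log^2p$ with probability at most $p^{-2}$.

Let $\mathbf T'$ equal zero on that event and $\mathbf T$ otherwise. Apply Lemma A1 to $\mathbf T'$ and the unit vector in the direction of $\mathbb E(\mathbf T'\mid\mathcal F)-\mathbb E\mathbf T'$. This gives
$$\mathbb E|\mathbb E(\mathbf T\mid\mathcal F)-\mathbb E\mathbf T|_2\le8a\nu_z^{1/2}\log p+2p^{-3/2}.$$
For $z<0$, use the complementary indicators. Integrating in $z$ and applying Minkowski's inequality yields $\mathbb E|\mathbf d|_2\le C(1+a\sqrt p\log^2p)$. □

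### Appendix B.2. The Size of the Tests

By Lemma A2 and the choice of $J$, for $0<x\le J$ and either sign,
$$\mathbb P\{\pm\mathring U_{b,j}>(1-1/\log p)\sigma_jz_x\}\le Cp^{-x/M}. \tag{A1}$$
Let $N^0(x)$ count the flagged coordinates with $\delta_j=0$. Apply Theorem 1, with $A=\log^2p$, to the sets of coordinates for which the events in (A1) occur. There are $O(\log p)$ grid points. Together with Lemma A3, this shows that w.h.p.
$$N^0(x)\le(\log p)^Cp\max_{k\ge0}n^{-k\tau}p^{-x/2^k}\quad\text{for all }x\in\mathcal X. \tag{A2}$$
Under $H_0$ we have $N=N^0$, and $\omega$ eventually exceeds every power of $\log p$. Thus $\mathbb E\phi_1\to0$.

Under Assumption 2, Lemma A4, Markov's inequality and a union bound show that w.h.p.
$$|\langle\mathbf w(x),\mathring{\mathbf V}\rangle|\le\omega(1+p^{1/2}n^{-\tau})|\mathbf w(x)|_2\quad\text{for all }x\in\mathcal X\cup\{0\}. \tag{A3}$$
Thus $\mathbb E\phi_2\to0$ under $H_0$. Both (A2) and (A3) hold for every $\boldsymbol\delta$. □

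## Appendix C. Proofs of the Upper Bounds

Put $I(x)=\min_{k\ge0}(k\gamma+x/2^k)$, so that $I(x)>e$ if and only if $x>\Psi(e)$. The right-hand sides of (6) and (A2) are $p^{1-I(x)+o(1)}$. By (A3), under Assumption 2 the projection test rejects w.h.p. whenever, for some fixed $c>0$, w.h.p.
$$\frac{\sqrt g\,\langle\mathbf w(x),\boldsymbol\delta\rangle}{|\mathbf w(x)|_2}\ge p^{1/2-\bar\gamma+c}\quad\text{for some }x\in\mathcal X\cup\{0\}. \tag{A4}$$

Given a fixed $x\in(0,J)$, take grid points $x_n\to x$. For $\delta_j\ne0$, define
$$F_j=\{\operatorname{sgn}(\delta_j)U_{b,j}>(1+1/\log p)\sigma_jz_{x_n}\text{ for all }b\in[M]\}.$$
On $\mathcal E\cap F_j$ we have $w_j(x_n)=\operatorname{sgn}(\delta_j)$.

### Appendix C.1. Proof of Theorem 2(i)

Choose $x$ with $\Psi(\beta)<x<\min(r,J)$, and fix $s$ coordinates with $\sqrt n|\delta_j|\ge\theta\sigma_j$. For each of them,
$$\sqrt L|\delta_j|/\sigma_j\ge\{1-o(1)\}(2r\log p/M)^{1/2}. \tag{A5}$$
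Chebyshev's inequality gives $\mathbb P(F_j)=1-o(1)$. By Markov's inequality applied to the number of failures, at least $s/2$ of these events occur w.h.p. Since $I(x)>\beta$, the number $s/2$ eventually exceeds the threshold in (6). Proposition 1 completes the proof. □

### Appendix C.2. Proof of Theorem 3(i) in the Sparse Case

If $\sqrt n|\delta_j|\ge\sigma_j(2J\log p)^{1/2}$ for some $j$, Theorem 2(i) with $\beta=1$ applies. We may therefore suppose that all nonzero $|\delta_j|$ lie between two constant multiples of $(\log p/n)^{1/2}$. Let $s'\ge s$ be their number.

*Step 1: choice of the level.* If $k$ attains the maximum defining $\bar\Psi(e)$, comparison with $k+1$ gives $\bar\Psi(e)\le2^{k+1}\bar\gamma$. On the corresponding range, the derivative of $y\mapsto\bar\Psi(\beta+y^2)^{1/2}$ is
$$\frac{2^ky}{\bar\Psi(\beta+y^2)^{1/2}}\ge\frac{y}{\sqrt{\bar\gamma}}.$$
The expression in braces in (5) is positive, and this bound shows that it is nondecreasing for $y^2\ge\bar\gamma$. Its minimum is thus attained with $y^2\le\bar\gamma$.

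Since $r>r^*(\beta)$, continuity allows us to choose $y\ge0$ and $x$ such that, with $e=\beta+y^2$,
$$y^2<\min(1-\beta,\bar\gamma),\qquad\bar\Psi(e)<x<\min\{(\sqrt r+y)^2,J\}.$$
In particular, $x>y^2$ and
$$e<k\bar\gamma+x/2^k\quad\text{for all }k\ge1. \tag{A6}$$

*Step 2: flagged signals.* By (A5), for large $n$ the event $F_j$ occurs whenever
$$\operatorname{sgn}(\delta_j)\mathring U_{b,j}>\sigma_jy(2\log p/M)^{1/2}\quad\text{for every }b.$$
Each of these $M$ events has probability $p^{-y^2/M+o(1)}$ by Lemma A2. Since $y^2<\gamma$,
$$\mathbb P(F_j)\ge p^{-y^2+o(1)}-Ma=p^{-y^2+o(1)}.$$
The events $F_j$ are independent and $e<1$. Hence the number $N^+$ of signals flagged with the correct sign satisfies, w.h.p.,
$$N^+\ge s'p^{-y^2+o(1)}\ge p^{1-e+o(1)}.$$

By (A1) and mixing, the probability that $\mathcal E$ holds and a given signal is flagged with the wrong sign is at most $p^{-\min(x,\gamma)+o(1)}$. As $\min(x,\gamma)>y^2$, the number of such signals is w.h.p. $o(N^+)$. Consequently, w.h.p.,
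$$\sqrt g\,\langle\mathbf w(x_n),\boldsymbol\delta\rangle\ge cN^+,\qquad N^+\le N(x_n)\le2N^++p^{1-I(x)+o(1)}.$$

*Step 3: rejection.* If $x>e$, then (A6) gives $I(x)>e$, and the counting test rejects w.h.p.

If $x\le e$, then (A6) gives $I(x)=x$. Since $|\mathbf w(x_n)|_2^2=N(x_n)$, the ratio in (A4) is w.h.p. at least
$$c\min\{(N^+)^{1/2},\,N^+p^{-(1-x)/2+o(1)}\}\ge p^{1/2-e+x/2+o(1)}.$$
By (A6) with $k=1$, we have $1/2-e+x/2>1/2-\bar\gamma$. Thus the projection test rejects w.h.p. □

### Appendix C.3. Proof of Theorem 3(i) in the Dense Case

Put $\Delta^2=n|\boldsymbol\delta|_2^2$, so that $\Delta^2\ge C_3p^{1-\beta-\varsigma}$ with $1-\beta-\varsigma>1-\bar\gamma$. The vector $\mathbf w(0)-\sqrt{ML}\,\boldsymbol\delta$ has independent centered coordinates with bounded variances. Hence, w.h.p.,
$$\langle\mathbf w(0),\sqrt n\,\boldsymbol\delta\rangle\ge\Delta^2/2,\qquad|\mathbf w(0)|_2\le\Delta+\sqrt p\log p.$$
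The ratio in (A4) at $x=0$ is then at least $p^{o(1)}\min(\Delta,\Delta^2/\sqrt p)$, which proves (A4). □

## Appendix D. Proofs of the Lower Bounds

We take $\mathbf Y_t=\mathbf 0$ and construct $\mathbf Z_t=\mathbf X_t$. It suffices to find a null law and a prior giving probability $1-o(1)$ to the alternative set, such that the two resulting laws of the sample have total variation distance $o(1)$.

Write $\rho(\mathcal F,\mathcal G)$ for maximal correlation. We use three standard facts.

- $\alpha(\mathcal F,\mathcal G)\le\rho(\mathcal F,\mathcal G)$.
- If the pairs $(\mathcal F_i,\mathcal G_i)$ are independent of each other, then $\rho(\bigvee_i\mathcal F_i,\bigvee_i\mathcal G_i)=\sup_i\rho(\mathcal F_i,\mathcal G_i)$. This is the Csáki–Fischer theorem; see Theorem 5.1 of [17].
- For jointly Gaussian families, $\rho$ is the supremum of the correlations between linear combinations [22].

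Appendices D.1–D.3 prove Theorem 3(ii) for $\gamma<1/2$. Appendix D.4 deduces the remaining statements.

### Appendix D.1. A Family of Weakly Dependent Laws

A small $\eta>0$ and an integer $Q$ will be fixed below. Put $K=\lfloor1/\gamma\rfloor$ and $\lambda=p^{-\gamma-2\eta}$. Let $\mathbb E_*$ denote expectation when $W_1,\ldots,W_n$ are independent standard normal variables. All densities are taken with respect to this law.

Partition $[n]$ into $Q$ intervals whose lengths $n_1,\ldots,n_Q$ differ by at most one. Let $u_b$ be $n_b^{-1/2}$ times the sum of $W_t$ over the $b$-th interval. Put $\mathbf v=(\sqrt{n_b/n})_{b\in[Q]}$, a unit vector with $|\mathbf v|_\infty\le\sqrt{2/Q}$. Adding $z/\sqrt n$ to every $W_t$ shifts $\mathbf u$ by $z\mathbf v$ and leaves the within-interval residuals unchanged. Under any density depending only on $\mathbf u$, these residuals keep their Gaussian law and are independent of $\mathbf u$.

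Let $\bar{\mathbf u}$ be $\mathbf u$ with each entry clipped at $\pm(2\eta\log p)^{1/2}$, and define
$$B=\exp(|\bar{\mathbf u}|_2^2/2),\qquad\Lambda=\sum_{k=1}^K\lambda^kB^{1-2^{-k}}.$$
Direct Gaussian integration gives
$$\Lambda\ge\lambda,\qquad\mathbb E_*B\le\{1+(2\eta\log p)^{1/2}\}^Q=p^{o(1)},\qquad\mathbb E_*\{\Lambda(1+|\mathbf u|_2^m)\}\le C\lambda. \tag{A7}$$

**Lemma A5.** *Let $h$ be a probability density with*
$$h\ge(1+\Lambda)/2,\qquad|h-1|\le C\Lambda. \tag{A8}$$
*Under $h$, the maximal correlation between $(W_1,\ldots,W_t)$ and $(W_{t+1},\ldots,W_n)$ is at most $p^{-\gamma-\eta+o(1)}$, uniformly in $t$.*

**Proof.** Let $B_-$ and $B_+$ be the factors of $B$ from the intervals lying entirely before and entirely after the cut. At most one interval straddles the cut, so
$$1\le B_\pm\le B\le p^\eta B_-B_+.$$
Let $\xi_-$ and $\xi_+$ be functions of the two parts with $\mathbb E_*(\xi_\pm^2h)=1$. For $k\in[K]$, (A8) gives $h\ge\lambda^{k-1}B_\pm^{1-2^{1-k}}/2$. By the Cauchy–Schwarz inequality,
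$$\mathbb E_*\big(|\xi_\pm|B_\pm^{1-2^{-k}}\big)\le\big\{\mathbb E_*\big(\xi_\pm^2B_\pm^{1-2^{1-k}}\big)\,\mathbb E_*B_\pm\big\}^{1/2}\le(2\lambda^{1-k}\,\mathbb E_*B)^{1/2}.$$
The two parts are independent under $\mathbb E_*$. Therefore
$$|\mathbb E_*(\xi_-\xi_+h)-\mathbb E_*\xi_-\,\mathbb E_*\xi_+|\le C\,\mathbb E_*(|\xi_-\xi_+|\Lambda)\le2CK\lambda p^\eta\,\mathbb E_*B=:\varepsilon.$$
If $\xi_\pm$ are centered under $h$, replacing either function by $1$ in this inequality gives $|\mathbb E_*\xi_\pm|\le\varepsilon$. Their correlation under $h$ is thus at most $\varepsilon+\varepsilon^2$, and $\varepsilon=p^{-\gamma-\eta+o(1)}$. □

We also need to adjust second moments. Let $\mathcal V$ be the span of $1$ and the monomials $u_bu_{b'}$. The form $(P,P')\mapsto\mathbb E_*\{PP'1(|\mathbf u|_2\le1)\}$ is positive definite on $\mathcal V$. For any $f$ with $\|f\|:=\mathbb E_*\{|f|(1+|\mathbf u|_2^2)\}<\infty$, there is consequently an even function $\chi_f=P\,1(|\mathbf u|_2\le1)$, with $P\in\mathcal V$, such that
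$$\mathbb E_*(\chi_fP')=\mathbb E_*(fP')\ \text{ for all }P'\in\mathcal V,\qquad\sup|\chi_f|\le C\|f\|. \tag{A9}$$

### Appendix D.2. Domination of the Signal

Put $\epsilon=2p^{-\beta}$. Gaussian noise shifted by $\pm\theta_1/\sqrt n$, with a fair random sign, has density
$$\psi=e^{-\theta_1^2/2}\cosh(\theta_1\langle\mathbf v,\mathbf u\rangle).$$

**Lemma A6.** *Suppose that $\gamma<1/2$ and that the hypothesis of Theorem 3(ii) holds. For every sufficiently small $\eta$, there are a fixed $Q$, an amplitude $\theta_1\ge(1+\eta^2)^{1/2}\theta$ and a centered ball $\mathcal D\subset\mathbb R^Q$ such that, for large $n$,*
$$\zeta:=\epsilon\theta_1^2\le\lambda p^{-\eta},\qquad\sup_{\mathcal D}\frac{\epsilon|\psi-1|}\Lambda=o(1),\qquad\|\epsilon(\psi-1)1_{\mathcal D^c}\|=o(1/p).$$

**Proof.** In the dense case, take $\eta\le1$ with $\beta+\varsigma\ge\gamma+4\eta$, together with $Q=1$, $\theta_1=2\theta$ and $\mathcal D=\{|\mathbf u|_2\le\log p\}$. The first claim is immediate. The second follows from $|\psi-1|\le C\theta_1^2\log^2p$ on $\mathcal D$, and the third from the Gaussian tail bound.

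In the sparse case, choose $r_1\in(r,r^*(\beta))$ and put $\theta_1=(2r_1\log p)^{1/2}$. Let $z=\sqrt{r_1}+y$ with $0\le y\le\sqrt{1-\beta}$. By (5), we have $z^2<\bar\Psi(\beta+y^2)$. Thus some $k\in[K]$ satisfies
$$k\gamma+z^2/2^k<\beta+(z-\sqrt{r_1})^2.$$
This also holds for $0\le z<\sqrt{r_1}$, by comparison with $z=\sqrt{r_1}$. By compactness, for small $\eta$ we have $r(1+\eta^2)\le r_1$ and
$$\min_{k\in[K]}\{k(\gamma+2\eta)+z^2/2^k\}+2\eta\le\beta+(z-\sqrt{r_1})^2\quad\text{for }0\le z\le z_*, \tag{A10}$$
where $z_*=\sqrt{r_1}+\sqrt{1-\beta}+\eta$. Taking $z=\sqrt{r_1}$ gives $\beta\ge\gamma+4\eta$, which proves the first claim.

Let $\mathcal D=\{|\mathbf u|_2\le z_*(2\log p)^{1/2}\}$. We have $|\mathbf u-\bar{\mathbf u}|_1\le|\mathbf u|_2^2/(2\eta\log p)^{1/2}$. For a sufficiently large $Q$, it follows that on $\mathcal D$
$$\theta_1|\langle\mathbf v,\mathbf u-\bar{\mathbf u}\rangle|\le2z_*^2\{2r_1/(Q\eta)\}^{1/2}\log p\le\eta\log p.$$
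Write $|\bar{\mathbf u}|_2=z(2\log p)^{1/2}$, so that $B=p^{z^2}$ and $z\le z_*$ on $\mathcal D$. Then (A10) gives
$$\epsilon\psi\le2p^{z^2-\beta-(z-\sqrt{r_1})^2+\eta}\le2p^{-\eta}\Lambda\quad\text{on }\mathcal D.$$
Since also $\epsilon\le p^{-\eta}\lambda$, the second claim follows.

Under either density $\psi$ or $1$, leaving $\mathcal D$ requires a standard normal vector in $\mathbb R^Q$ to have norm above $(\sqrt{1-\beta}+\eta)(2\log p)^{1/2}$. The norm in the third claim is therefore at most $p^{-\beta-(\sqrt{1-\beta}+\eta)^2+o(1)}=o(1/p)$. □

### Appendix D.3. Proof of Theorem 3(ii) for γ < 1/2

Fix $\eta$ as in Lemma A6, small enough that $\gamma+2\eta<1$ and $(1+\eta^2)^{m/2}\mathbb E|\mathcal N(0,1)|^m<C_1$.

*Step 1: the first density.* Let $h_0=1+\Lambda-\chi_\Lambda$. By (A7) and (A9), this is an even probability density satisfying (A8), under which $\mathbf u$ has identity covariance.

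Let $\tilde h$ be the density obtained by adding $\nu\mathbf v$ to $\mathbf u$, where $\nu\sim\mathcal N(0,\zeta)$ is independent. Then
$$\tilde h(\mathbf u)=\mathbb E_\nu\big\{h_0(\mathbf u-\nu\mathbf v)\,e^{\nu\langle\mathbf v,\mathbf u\rangle-\nu^2/2}\big\}.$$
Consider the three terms of $h_0$ on $\{|\mathbf u|_2\le\log p\}$.

- The constant contributes $(1+\zeta)^{-1/2}\exp[\zeta\langle\mathbf v,\mathbf u\rangle^2/\{2(1+\zeta)\}]=1+o(\lambda)$.
- The term $\chi_\Lambda$ contributes $O(\lambda)$.
- The term $\Lambda$ contributes $\{1+o(1)\}\Lambda$, because $\log\Lambda$ is Lipschitz with constant $O(\sqrt{\log p})$ and $\zeta$ is polynomially small.

Thus
$$\tilde h=1+\{1+o(1)\}\Lambda+O(\lambda)\quad\text{uniformly for }|\mathbf u|_2\le\log p. \tag{A11}$$

*Step 2: the second density.* Define
$$f=\frac{\tilde h-\epsilon\psi}{1-\epsilon}=1+\frac{(\tilde h-1)-\epsilon(\psi-1)}{1-\epsilon}.$$
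This function is even and has integral one. Since $\zeta=\epsilon\theta_1^2$, it also satisfies $\mathbb E_*(f\mathbf u\mathbf u^{\mathsf T})=\mathbf I_Q$.

Obtain $f^\circ$ from the last expression by replacing $\tilde h-1$ with $\Lambda$ where $|\mathbf u|_2>\log p$, and $\psi-1$ with zero outside $\mathcal D$. The first change has superpolynomially small norm, because $h_0$ and $\Lambda$ are at most $Cp^{Q\eta}$. The second is controlled by Lemma A6. Hence $\|f-f^\circ\|=o(1/p)$.

Put $h_1=f^\circ+\chi_{f-f^\circ}$. By (A9), (A11), Lemma A6 and $1/p\le\lambda$, we have $h_1=1+\{1+o(1)\}\Lambda+O(\lambda)$ uniformly on $\mathbb R^Q$. So $h_1$ is an even probability density satisfying (A8), under which $\mathbf u$ has identity covariance. Moreover,
$$\mathbb E_*|(1-\epsilon)h_1+\epsilon\psi-\tilde h|=o(1/p). \tag{A12}$$

*Step 3: the time series.* For $i=0,1$, draw $(W_t^{(i)})_{t\in[n]}$ from $h_i$, and extend it to $\mathbb Z$ by independent standard normal variables. Each $W^{(i)}$ is centered and uncorrelated with unit variance, and is therefore weakly stationary.

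Independently, let $G^{(1)}$ be i.i.d. $\mathcal N(0,\eta^2)$, and let $G^{(0)}$ be a centered stationary Gaussian sequence with autocovariance
$$\eta^21(\kappa=0)+(\zeta/n)1(|\kappa|<n).$$
The second term defines an operator of norm at most $2\zeta$ on $\ell_2(\mathbb Z)$. Thus $G^{(0)}$ exists for large $n$, and its maximal correlation across any cut is at most $2\zeta/(\eta^2-2\zeta)$. On $[n]$, it has the law of $G^{(1)}_t+\nu/\sqrt n$.

Under the null law, the $p$ coordinates are independent copies of $W^{(0)}+G^{(0)}$. Under the prior, each coordinate is independently assigned one of three laws:

- that of $W^{(1)}+G^{(1)}$, with probability $1-\epsilon$;
- i.i.d. $\mathcal N(\theta_1/\sqrt n,1+\eta^2)$, with probability $\epsilon/2$;
- i.i.d. $\mathcal N(-\theta_1/\sqrt n,1+\eta^2)$, with probability $\epsilon/2$.

Given the assignments, the coordinates are independent.

All these laws belong to $\mathcal P^{\rm ind}$ for large $n$. They are weakly stationary, with $\sigma_j^2\ge1$. By (A7) and (A8), the contribution $u_b/\sqrt{n_b}$ to an observation tends to zero in $L^m$. The centered $m$-th absolute moments therefore tend to $(1+\eta^2)^{m/2}\mathbb E|\mathcal N(0,1)|^m<C_1$. Lemma A5 and the Csáki–Fischer theorem give
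$$\alpha(\kappa)\le p^{-\gamma-\eta+o(1)}\le C_2n^{-\tau}\quad\text{for }1\le\kappa<n,$$
and $\alpha(\kappa)=0$ for $\kappa\ge n$.

The number of signals is binomial with mean $2p^{1-\beta}$, and each has standardized size at least $\theta$. The prior thus gives probability $1-o(1)$ to $\Theta_0(s,\theta)$.

Finally, one coordinate of the sample is a draw from $\tilde h$ under the null, and from $(1-\epsilon)h_1+\epsilon\psi$ under the prior, with independent i.i.d. $\mathcal N(0,\eta^2)$ noise added in both cases. By (A12), the two $p$-fold products have total variation distance $o(1)$. □

### Appendix D.4. The Remaining Lower Bounds

**Proof of Theorem 3(ii) for $\gamma\ge1/2$.** Use i.i.d. standard Gaussian noise, for which the sample mean is sufficient.

In the sparse case, $r^*=r_{\rm IDJ}$. Choose $\beta'\in(1/2,\beta)$ with $r<r_{\rm IDJ}(\beta')$. By [3,4], the $p$-fold products of $\mathcal N(0,1)$ and of $(1-p^{-\beta'})\mathcal N(0,1)+p^{-\beta'}\mathcal N(\theta,1)$ have total variation distance $o(1)$. The mixture has at least $s$ signals w.h.p.

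In the dense case, use signals $\pm\theta$ with fair signs and frequency $\epsilon=2p^{-\beta}$. The $\chi^2$-divergence for one coordinate is $\epsilon^2\{\cosh(\theta^2)-1\}=O(p^{-2\beta-2\varsigma})=o(1/p)$, which suffices. □

**Proof of Theorem 2(ii).** First let $\beta=1$. As $\beta'\uparrow1$, we have $r^*(\beta')\to\bar\Psi(1)=\Psi(1)$. If $r<\Psi(1)$, Theorem 3(ii) therefore applies for some $\beta'<1$, and its alternatives belong to $\Theta(1,\theta)$.

Now let $\beta<1$, and put $p'=\lfloor p/s\rfloor=p^{\beta+o(1)}$. In dimension $p'$, the limit in (3) is $\gamma/\beta$, and the critical constant for one signal is
$$\max_{k\ge0}2^k(1-k\gamma/\beta)=\Psi(\beta)/\beta.$$
Since $\theta^2=2\{r/\beta+o(1)\}\log p'$ and $r<\Psi(\beta)$, the case already proved applies in dimension $p'$. Repeat each coordinate at least $s$ times to obtain $p$ coordinates. This preserves Assumption 1, maps $\Theta(1,\theta)$ into $\Theta(s,\theta)$, and adds no information. □

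## References

1. Bai, Z.; Saranadasa, H. Effect of high dimension: By an example of a two sample problem. *Stat. Sin.* **1996**, *6*, 311–329.
2. Cai, T.T.; Liu, W.; Xia, Y. Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. Ser. B* **2014**, *76*, 349–372.
3. Ingster, Y.I. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Stat.* **1997**, *6*, 47–69.
4. Donoho, D.; Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Stat.* **2004**, *32*, 962–994.
5. Hall, P.; Jin, J. Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Stat.* **2010**, *38*, 1686–1732.
6. Delaigle, A.; Hall, P.; Jin, J. Robustness and accuracy of methods for high dimensional data analysis based on Student's t-statistic. *J. R. Stat. Soc. Ser. B* **2011**, *73*, 283–301.
7. Chernozhukov, V.; Chetverikov, D.; Kato, K. Inference on causal and structural parameters using many moment inequalities. *Rev. Econ. Stud.* **2019**, *86*, 1867–1900.
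8. Zhang, D.; Wu, W.B. Gaussian approximation for high dimensional time series. *Ann. Stat.* **2017**, *45*, 1895–1919.
9. Jirak, M.; Peer, D.; Wu, W.B. Gaussian approximation for maxima under physical dependence. *arXiv* **2026**, arXiv:2612.26982.
10. Chang, J.; Chen, X.; Wu, M. Central limit theorems for high dimensional dependent data. *Bernoulli* **2024**, *30*, 712–742.
11. Wang, J.; Huang, X.; Feng, L. Factor-adjusted location tests for high-dimensional time series. *arXiv* **2026**, arXiv:2608.08483.
12. Han, F.; Wu, W.B. Probability inequalities for high dimensional time series under a triangular array framework. *arXiv* **2019**, arXiv:1907.06577.
13. Yang, L. A blockwise bootstrap-based two-sample test for high-dimensional time series. *Entropy* **2024**, *26*, 226.
14. Liu, H.; Gao, C.; Samworth, R.J. Minimax rates in sparse, high-dimensional change point detection. *Ann. Stat.* **2021**, *49*, 1081–1112.
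15. Dehling, H.; Philipp, W. Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **1982**, *10*, 689–701.
16. Ibragimov, I.A. A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* **1975**, *20*, 135–141.
17. Bradley, R.C. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2005**, *2*, 107–144.
18. Zhang, Y.; Shao, X. Another look at bandwidth-free inference: A sample splitting approach. *J. R. Stat. Soc. Ser. B* **2024**, *86*, 246–272.
19. Berbee, H.C.P. *Random Walks with Stationary Increments and Renewal Theory*; Mathematisch Centrum: Amsterdam, The Netherlands, 1979.
20. Peligrad, M. Some remarks on coupling of dependent random variables. *Stat. Probab. Lett.* **2002**, *60*, 201–209.
21. Rio, E. *Asymptotic Theory of Weakly Dependent Random Processes*; Springer: Berlin/Heidelberg, Germany, 2017.
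22. Kolmogorov, A.N.; Rozanov, Y.A. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* **1960**, *5*, 204–208.
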